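# A Short Proof of the Guarantees of Linear-Time Non-Local Codec Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Spallanzani's codec placement algorithm colors the edges of a computational graph, in linear time, so that every color class is weakly connected and has an *absolute dominator*: a last node common to all its entry-exit paths. The original proof uses twenty auxiliary theorems. This work gives a short, self-contained proof for the same algorithm. The coloring needs no induction, because the first edge of any entry-exit path touches the node that supplied its color. Connectedness needs no invariant, because it follows from dominance. The dominator search and the merging step both reduce to one test on positions in a topological order.

## 1 Rationale

A compressed machine learning model keeps its operands in low-bitwidth data types, so its computational graph needs encoding and decoding (**codec**) operators. Neighboring operators can often share a codec. For example, a tensor that is quantized and then reshaped does not have to be decoded in between. A placement algorithm must find the regions that share a codec and, in each region, a node that sees all of its traffic.

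Spallanzani [1] solves this problem using only per-operator commutation rules, and proves that the algorithm is correct and runs in linear time. I know of no other proof of these guarantees. The proof in [1] maintains connectedness and dominance through a five-case induction over the coloring. It then establishes both again after each merge, by comparing three families of paths.

The graph-theoretic notions involved are well studied. After adding a common source and sink, the nodes on all entry-exit paths are the $s$-$t$ articulation points treated by Cairo et al. [2]. Topological positions are used to detect the related *superbubbles* [3]. The positional test used below (Theorem 3) is folklore. None of these results says that the algorithm's color classes have such nodes.

This work gives a proof that 1) replaces the induction with an argument about one edge, 2) derives connectedness once, from dominance, and 3) replaces the path families with inequalities. The algorithm and its guarantees are due to [1]. So are two ideas that I keep: tracking the search by a frontier invariant, and noting that an absorbed class lies upstream of the dominator of the class that absorbs it. No result of [1] is assumed.

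## 2 The algorithm

The input is a directed acyclic multigraph $G=(V,E)$ and a **commutation table** $\mathfrak C$, which says which ports of each operator must share a codec.

**Algorithm 1:** $adapt(G,\mathfrak C)$

```
insert_markers(G)
assign_semantics(G, C)
induce_subgraphs(G)
coalesce_subgraphs(G)
```

The first step surrounds each operator with **markers**, the possible locations of codecs.

The second step gives each edge a semantics, or **color**. Every color originates at a port of one node, its **owner**. A node either passes a color from in-edges to out-edges, or writes one of its own colors on some of its edges. The edges of one color form a **class**. The intuition for dominance is that the first edge of an entry-exit path in a class has nothing to inherit from, so it must touch the owner.

The third step finds the absolute dominator of each class. In a topological order, a path is an increasing sequence. It can miss a node only by starting after it, ending before it, or stepping over it. The search detects these three obstructions.

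The fourth step merges a class $S$ into a compatible class $T$ when all exits of $S$ are markers at which $T$ begins. Then $S$ has no node beyond the absolute dominator of $T$. The merge therefore creates and removes no obstruction from that position onward.

The two guarantees follow; they are Theorems 1 and 2 of [1]. Appendix A gives the definitions, the full algorithm, and the proofs.

**Theorem 1.** *The output of Algorithm 1 has the following properties.*

- *Every edge has exactly one color, so the classes partition the edges.*
- *Every class is weakly connected and has an absolute dominator, which is the node stored for it by the algorithm.*

**Theorem 2.** *Algorithm 1 halts after $\mathcal O(|V|+|E|)$ operations.*

## 3 Evaluation

Table 1 compares how the two proofs meet each obligation.

| Obligation | Proof in [1] | This proof |
|---|---|---|
| Marker insertion | nine theorems (3–11) | one count; the marker adjacency and idempotence claims are not needed |
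| Dominance after coloring | five-case induction (12) | the first edge of a path |
| Connectedness | maintained during coloring and merging (12, 17) | a consequence of dominance |
| Dominance after merging | three families of paths (17) | the positional test |
| Existence of a merge order | ancestry between dominators (19, 20) | one inequality |
| Cost of merging | uses disjointness of boundaries (18, 21, 22) | each class pays for its initial data |

*Table 1: The two proofs compared. Numbers in parentheses refer to theorems of [1].*

One point in the cost analysis needs care. The proof of Theorem 18 in [1] asserts that a node removed from a class's auxiliary list of entries is never put back. Appendix B shows that this can fail. I store the auxiliary set of entry edges grouped by tail, which changes no computed value and makes the assertion unnecessary.

## 4 Discussion

The proof never examines data types, the compatibility relation, or the contents of $\mathfrak C$. Both theorems therefore hold for any rule that splits a node's edges into blocks in time proportional to its degree. The rule may even depend on the colors arriving at the node.

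As in [1], the guarantees are structural. They do not say that the commutation rules are numerically sound or that the number of classes is minimal. The question raised there about codecs with derived parameters is not addressed here.

## A Pseudocode & proofs

### Notation

**Semantics.** Every edge joins an output port of its tail to an input port of its head. Each port carries a color, made of a unique identifier, a source data type, and a target data type. The node that has this port is the color's owner. Colors with the same two data types are **compatible**. The table $\mathfrak C$ partitions the ports of each operator into **port blocks**.

**Graph.** I write $(a,b)$ for an edge from $a$ to $b$; parallel edges are allowed. Any marker already present in the input has exactly one in-edge, as [1] presupposes.

A **subgraph** $H$ is a non-empty set of edges together with their endpoints, and $|H|$ is its number of edges. Its **entries** are its nodes with no in-edge in $H$. Its **exits** are its nodes with no out-edge in $H$. No node is both.

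A **candidate** of $H$ is a node lying on every entry-exit path of $H$. The **absolute dominator** is the candidate reachable in $H$ from all other candidates. By acyclicity there is at most one.

**Data structures.** Elementary operations on sets, dictionaries, and tables take constant time, and sets are updated in place, as in [1]. The only outside result used is that an acyclic graph can be topologically sorted in linear time [4].

### Adapt

**Proof of Theorem 1.** By Theorems 4 and 5, the first two steps partition the edges of an acyclic graph into classes that have candidates. By Theorems 3 and 6, each class has an absolute dominator and the third step stores it. By Theorem 7, this remains true after the fourth step. By Theorem 3, every final class is weakly connected. ∎

**Proof of Theorem 2.** The first step enlarges the graph by at most a constant factor, and each step takes linear time (Theorems 4–7). ∎

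### Candidates

Identify nodes with their positions in a topological order. This may be any order of $G$, or any order of the subgraph under study.

**Theorem 3.** *A node $h$ is a candidate of a subgraph $H$ if and only if*

1. *no entry of $H$ is greater than $h$;*
2. *no exit of $H$ is less than $h$;*
3. *no edge $(a,b)\in H$ has $a<h<b$.*

*If $H$ has a candidate, then $H$ is weakly connected and its largest candidate is its absolute dominator.*

*Proof.* By acyclicity, every node and edge of $H$ lies on an entry-exit path. Such a path is increasing, so it misses $h$ exactly when it starts above $h$, ends below $h$, or steps over $h$. This gives the equivalence.

If a candidate exists, these paths cover $H$ and share a node, so $H$ is weakly connected. Any one of them visits all candidates in increasing order, so the largest is reachable from the others. ∎

### Insert markers

**Algorithm 2:** $insert\_markers$ (Algorithms 2–6 of [1])

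```
for each edge (u,v) with v a non-marker and u not an input marker:
    subdivide the edge with a new input marker
for each output port of a non-marker v, with edge set F ≠ ∅:
    unless F is a single edge into an output marker:
        add an output marker x and make it the tail of the edges in F
        add the edge (v,x) at that port
```

The ports of a new marker receive fresh identifiers. Their data types come from the operator port being marked and play no role below.

**Theorem 4.** *Algorithm 2 takes linear time and adds at most $2|E|$ nodes and $2|E|$ edges. The result is acyclic, and each marker has exactly one in-edge.*

*Proof.* An insertion adds one node of in-degree one, raises the edge count by one, and changes no other in-degree. Each loop makes at most one insertion, and does constant work, per original edge. A topological order extends to the new graph: put each new input marker just before its successor and each new output marker just after its predecessor. ∎

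From here on, $G=(V,E)$ is the graph with markers.

### Assign semantics

When a node is visited, its incident edges are partitioned into **blocks**.

- At a non-marker, a block consists of the edges attached to one port block.
- At an output marker, all edges form one block.
- At an input marker, all edges form one block if the in-edge's color is compatible with the color of the marker's output port. Otherwise the in-edge forms one block and the out-edges form another.

**Algorithm 3:** $assign\_semantics$ (Algorithms 7–11 of [1])

```
for each node v in topological order, and each block K of v:
    if the in-edges in K carry exactly one color:
        give that color to the out-edges in K                 (inherit)
    else:
        give all of K the color of one port of v used by K    (reset)
```

In particular, a block with no in-edges is reset.

**Theorem 5.** *Algorithm 3 colors every edge in linear time. The owner of each color in use is a candidate of that color's class.*

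*Proof.* Every edge receives a color when its tail is visited. A visit takes constant time plus constant time per incident edge.

Let $e=(u,v)$ be the first edge of an entry-exit path in the class of a color $c$, and consider the last time $e$ was colored. Suppose it inherited $c$. Then an in-edge of $u$ in the same block had color $c$. That edge keeps its color, since its block is not reset and no later visit touches an in-edge of $u$. This is impossible, because $u$ is an entry.

Hence $e$ received $c$ in a reset, so the owner of $c$ is an endpoint of $e$. ∎

### Induce subgraphs

**Algorithm 4:** $induce\_subgraphs$ (Algorithms 12–13 of [1])

```
group the edges into classes
for each class H:
    list its entries, its exits, and their incident edges
    if H has a single entry: record it
    F ← the edges of H that leave entries
    for each v in a topological order of H:
        I, O ← the in-edges and the out-edges of v in H
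        if F ⊆ I:       record v;  F ← O
        else if O ≠ ∅:  F ← (F \ I) ∪ O
    store the last recorded node, with its in-edges in H
```

**Theorem 6.** *Algorithm 4 stores the absolute dominator of every class, in linear time.*

*Proof.* For a node $v$ of $H$, put

$$F_v=\{(a,b)\in H \;:\; (a<v \text{ or } a \text{ is an entry}) \text{ and } (b\ge v \text{ or } b \text{ is an exit})\}.$$

The edges of $F_v$ with $b\ne v$ are exactly the edges of $H$ that leave an entry $a\ge v$, enter an exit $b<v$, or satisfy $a<v<b$. By Theorem 3, $F_v\subseteq I$ if and only if $v$ is a candidate and not an entry.

The loop reaches each $v$ with $F=F_v$. This holds at the first node. Passing from $v$ to the next node changes $F_v$ to $(F_v\setminus I)\cup O$ if $O\neq\emptyset$, and leaves it unchanged otherwise. The loop does the same to $F$, except when $F\subseteq I$ and $O=\emptyset$. In that case every entry-exit path ends at $v$, so there is no next node.

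An entry is a candidate exactly when it is the only entry. Thus the recorded nodes are precisely the candidates, in increasing order, and the last is the absolute dominator.

The test $F\subseteq I$ costs $\mathcal O(1+|I|)$ if sizes are compared first. Since $H$ has at most $2|H|$ nodes, it is processed in time $\mathcal O(|H|)$. The class sizes sum to $|E|$. ∎

### Coalesce subgraphs

The **meta-graph** has the classes as nodes. It has a meta-edge $(S,T)$ whenever the **boundary** $B(S,T)$ built below is non-empty.

**Algorithm 5:** $coalesce\_subgraphs$ (Algorithms 14–15 of [1])

```
for each marker x and each out-edge f of x:
    S ← the class of the in-edge of x;  T ← the class of f
    if S ≠ T and x is an exit of S and an entry of T: add x to B(S,T)
for each S in a reverse topological order of the meta-graph:
    if exactly one meta-edge (S,T) has T compatible with S
            and |B(S,T)| = the number of exits of S:
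        update the auxiliary sets of T
        move the edges of S into T and give them the color of T
        for each meta-edge (R,S): B(R,T) ← B(R,T) ∪ B(R,S)
        delete S from the meta-graph
```

The class $T$ keeps its stored node. Its auxiliary sets, called $entries$, $entrying$, and $dominating$ in [1], do not affect merge decisions or stored nodes. Their update takes $\mathcal O(|S|)$ elementary operations, and also deletes from $T.entrying$ all edges leaving certain nodes of $S$. This set is stored grouped by tail, so deletion costs constant time per edge actually removed.

**Theorem 7.** *Algorithm 5 is well defined and takes linear time. After every merge, the node stored for each class is its absolute dominator.*

*Proof.* *Order.* By Theorem 3, every entry of a class is less than every exit of that class. Initially, any $x\in B(S,T)$ therefore satisfies

$$\text{largest entry of } S \;<\; x \;\le\; \text{largest entry of } T .$$

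So the meta-graph is acyclic, and the visiting order exists. Redirecting $(R,S)$ to $(R,T)$ keeps every meta-edge pointing forward in the topological order, so every merge goes into a class already visited. Hence:

$(*)$ When $S$ is visited, $S$ and its incoming boundaries are still in their initial state.

*Merge.* Suppose $S$ merges into $T$. Each $x\in B(S,T)$ started in a boundary leaving $S$, so by $(*)$ it is an exit of $S$. It is also an entry of $T$: its only in-edge lies in $S$, and it has an out-edge in $T$, because boundaries are redirected whenever that edge changes class. The size test thus ensures that every exit of $S$ is an entry of $T$.

Let $d$ be the absolute dominator of $T$. Every edge $(a,b)\in S$ leads to an exit of $S$, which is an entry of $T$. Hence $a<b\le d$. This has three consequences.

1. Every entry of $S\cup T$ is at most $d$, since it is an entry of $S$ or of $T$.
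2. The subgraphs $S\cup T$ and $T$ have the same exits. Indeed, every node of $S$ has an out-edge in $S\cup T$, while an exit of $T$ is at least $d$ and so has no out-edge in $S$.
3. No edge of $S$ steps over a node $h\ge d$.

For $h\ge d$, the test of Theorem 3 therefore gives the same answer for $S\cup T$ as for $T$. So $d$ is the largest candidate of $S\cup T$.

*Cost.* The first loop takes linear time and creates boundaries of total size at most $|E|$, hence at most $|E|$ meta-edges. Charge each deletion from an auxiliary set to the insertion of the deleted item. Redirection never raises an out-degree in the meta-graph. By $(*)$, visiting $S$ then costs a constant times the sum of three initial quantities: $|S|$, the out-degree of $S$, and the total size of its incoming boundaries. Each quantity sums to at most $|E|$ over all classes. ∎

## B Evaluation details

This appendix supports the remark in Section 3. It is not used in the proofs.

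When $S$ merges into $T$, Algorithm 14 of [1] examines each non-entry $v$ of $S$ that is listed in $T.entries$. It removes $v$ from that list and subtracts the out-edges of $v$ in $T$ from $T.entrying$. It then adds all entries of $S$ to $T.entries$, and their out-edges in $S$ to $T.entrying$.

A removed node can return. Let $v$ have $k$ port blocks with one input and one output each, and $k$ more with a single output each. Feed $v$ from $k$ distinct source nodes, send its $2k$ outputs to one concatenate operator, and make all data types equal. The second step produces $k$ classes $U_i$ passing through $v$, $k$ classes $S_i$ starting at $v$, and a class $T$ at the concatenate operator.

In the admissible visiting order $T,S_1,U_1,\dots,S_k,U_k$, all the $S_i$ and $U_i$ merge into $T$. Each $S_i$ puts $v$ into $T.entries$, and each $U_i$ takes it out. An implementation that subtracts by looping over all out-edges of $v$ in $T$ spends $\sum_{i=1}^{k}(2i-1)=k^2$ operations on this graph of size $\mathcal O(k)$.

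The example needs an operator with many blocks. If $v$ has $\beta$ blocks, at most $\beta$ initial classes have an edge into $v$, so that loop runs at most $\beta$ times for $v$. The looping implementation is thus linear whenever the number of blocks per operator is bounded, as it is in the commutation table of [1]. With $entrying$ grouped by tail, Theorem 2 needs no such bound.
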